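\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\d{{\mathrm{d}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\Ncal{{\mathcal{N}}}
\def\Fcal{{\mathcal{F}}}
\def\KL{{\mathsf{KL}}}
\def\FI{{\mathsf{FI}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\wbm{{\bm{w}}}
\def\sbm{{\bm{s}}}
\def\bbm{{\bm{b}}}
\def\ebm{{\bm{e}}}
\def\gbm{{\bm{g}}}
\def\Hbm{{\bm{H}}}
\def\xibm{{\bm{\xi}}}
\def\eps{{\epsilon_{\mathrm{score}}}}
\def\KLzero{{\KL(\pi^X||\nu_0^X)}}

\title{A Short Proof of the Stationarity Guarantee for\\ Plug-and-Play Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

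\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play Diffusion Models (PnP-DM) is a posterior sampler for inverse problems with a diffusion prior. Its convergence guarantee, due to Wu et al., bounds a time-averaged Fisher information by an initialization term and a score error term. Existing proofs of such bounds either differentiate the KL divergence along two Fokker--Planck equations or identify the time reversals of two diffusions. We give a half-page proof that does neither. A change of measure shows that the increments of one scalar process have exponential moment at most one, and Fatou's lemma turns this into a bound on its quadratic variation. The argument treats all steps of the sampler at once and needs no tail estimates. It also shows that the published statement requires a correction. With $\rho$ the coupling strength and $\delta$ the infimum of the diffusion coefficient, we recover the published inequality when $\delta^2\le 2\rho^2$. For every other pair $(\rho,\delta)$ that inequality is false, and our proof gives its replacement with the optimal coefficient of the score error.
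\end{abstract}

\section{Introduction}

In Bayesian imaging, an unknown image $\xbm\in\R^n$ is observed through noisy measurements $\ybm=\mathcal{A}(\xbm)+\bm{n}$, and one wants samples from the posterior $p(\xbm|\ybm)$. Diffusion models are attractive priors for this task, but they supply only an estimate of the score of the noisy prior. A useful guarantee must therefore say how fast a sampler forgets its initialization and how much the score error costs.

Wu et al.\ \citep{wu2024} address both questions for their sampler PnP-DM. They interpolate $K$ iterations by a continuous-time process with marginals $\nu_\tau$, $\tau\in[0,T]$, and compare it with a stationary process with marginals $\pi_\tau$. In the notation of Section~\ref{sec:prelim}, their Theorem~3.1 asserts that
\begin{equation}\label{eq:published}
\frac1T\int_0^T\FI(\pi_\tau||\nu_\tau)\,\d\tau\le\frac{4\KLzero}{K(t^\ast+1)\min(\rho,\delta)^2}+\frac{4\eps}{(t^\ast+1)\delta^2}.
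\end{equation}
Their proof imports a dissipation identity from \citep{yuan2023} for one half of each iteration. For the other half, it differentiates the KL divergence, substitutes two Fokker--Planck equations, and integrates by parts three times, taking the boundary terms to vanish. The resulting $2K$ estimates are then added.

\paragraph{Our contributions}
We replace this calculation by an argument whose only integral evaluation is $\int(\pi_\tau/\nu_\tau)\,\d\nu_\tau=1$. Its tools are Girsanov's theorem, basic It\^o calculus, and Fatou's lemma. It involves no partial differential equation, integration by parts, or differentiation under an integral, so there are no boundary terms or interchanges to justify. We also find that \eqref{eq:published} cannot be proved in the generality in which it is printed: it holds for all instances with given $\rho,\delta>0$ if and only if $\delta^2\le2\rho^2$. Our Theorem~\ref{thm:main} covers all $\rho,\delta>0$. It implies \eqref{eq:published} throughout that range, and its score error coefficient is optimal for every $(\rho,\delta)$ (Proposition~\ref{prop:sharp}).

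\section{Preliminaries}\label{sec:prelim}

\textit{PnP-DM} is an instance of the Split Gibbs Sampler \citep{vono2019}. Given the negative log-likelihood $f(\cdot;\ybm)$, the negative log-prior $g$, and a coupling strength $\rho>0$, it targets
\[
\pi(\xbm,\zbm)\propto\exp\Big(-f(\zbm;\ybm)-g(\xbm)-\frac{1}{2\rho^2}\|\xbm-\zbm\|^2\Big),
\]
whose marginals are denoted $\pi^X$ and $\pi^Z$. Starting from $\xbm\sim\nu_0^X$, each iteration has two steps.
\begin{enumerate}
\item \textbf{Likelihood step:} draw $\zbm$ exactly from $\pi(\zbm|\xbm)$.
\item \textbf{Prior step:} draw $\xbm$ approximately from $\pi(\xbm|\zbm)$ with a diffusion model.
\end{enumerate}
The diffusion model \citep{karras2022} has a scale schedule $s(t)$ and a noise schedule $\sigma(t)$, with $s(0)=1$ and $\sigma(0)=0$. Let $p_t$ be the law of $s(t)(\xbm+\sigma(t)\xibm)$, where $\xbm$ follows the prior and $\xibm$ is an independent standard Gaussian. The prior step runs the model from the time $t^\ast>0$ at which $\sigma(t^\ast)=\rho$ down to time $0$, with an estimate $\sbm_t$ in place of $\nabla\log p_t$. Its diffusion coefficient and the infimum of that coefficient are
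\[
v(t):=s(t)\sqrt{2\dot\sigma(t)\sigma(t)},\qquad\delta:=\inf_{t\in[0,t^\ast]}v(t).
\]

The likelihood step can be realized by a diffusion of duration $1$, so $K$ iterations last $T:=K(t^\ast+1)$. We write $\nu_\tau$ for the law of this \emph{non-stationary process} at time $\tau$. We write $\pi_\tau$ for the law of the \emph{stationary process} $\xbm_\tau$, which starts from $\pi^X$ and uses the true score. The two processes have the same diffusion coefficient $c_\tau$, and their drifts differ by $c_\tau^2\ebm_\tau$. Here $(c_\tau,\ebm_\tau)$ equals $(\rho,\bm0)$ in likelihood steps and $(v(t),\sbm_t-\nabla\log p_t)$ in prior steps; Appendix~\ref{app:setup} gives the equations. With $\ell_\tau:=\log(\d\pi_\tau/\d\nu_\tau)$, the quantities in \eqref{eq:published} are
\[
\KL(\pi_\tau||\nu_\tau):=\E_{\pi_\tau}\ell_\tau,\qquad
\FI(\pi_\tau||\nu_\tau):=\E_{\pi_\tau}\|\nabla\ell_\tau\|^2,\qquad
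\eps:=\int_1^{t^\ast+1}c_\tau^2\,\E_{\pi_\tau}\|\ebm_\tau\|^2\,\d\tau .
\]

\paragraph{Existing works related to the bound}
Average Fisher information was developed as a stationarity criterion for sampling in \citep{bala2022}, and the interpolation used by Wu et al.\ builds on \citep{chen2022,yuan2023}. The inequality behind \eqref{eq:published}, our Lemma~\ref{lem:key}, is an integrated form of the classical entropy dissipation formula and is not new. We know of two routes to it.

The analytic route, taken in \citep{wu2024}, works with Fokker--Planck equations. The formal computation can be made brief, but it then needs a separate justification. See \citep{brs2016} and \citep[Lemma~3.1]{lacker2023} for rigorous entropy estimates of this kind, under integrability conditions on the drifts. The FIR inequalities surveyed in \citep{hilder2020} belong to this family, and one of them underlies the discrete analogue of \eqref{eq:published} in \citep{chu2025}. The probabilistic route goes back to F\"ollmer \citep{follmer1985}; see also \citep{ccgl2023}. It computes the path-space entropy in both directions of time, which requires a theorem identifying the reversed drifts.

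Closest to our proof is the work of Fontbona and Jourdain \citep{fontbona2016}. For two diffusions with equal drifts, they view the density ratio as a backward martingale and obtain the dissipation from its quadratic variation, using the reversed SDEs. Our inequality \eqref{eq:exp} is a two-time version of that martingale property with a Girsanov weight added. It has the form of an integral fluctuation theorem \citep{seifert2005}, and the link between mean entropy production and quadratic variation is also known in that setting \citep{pigolotti2017}. The function $\psi$ used below appears in the Fisher information of jump processes \citep{hilder2020}, and Girsanov's theorem is a standard way to handle $L^2$ score errors \citep{chen2023}. What we add is the observation that the two-time inequality alone suffices, by Fatou's lemma.

\section{Method}

We follow one real-valued process along the stationary path. If $\wbm_\tau$ is the Brownian motion driving $\xbm_\tau$, set
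\begin{equation}\label{eq:S}
S_\tau:=\ell_\tau(\xbm_\tau)+L_\tau,\qquad
L_\tau:=\int_0^\tau c_r\langle\ebm_r(\xbm_r),\d\wbm_r\rangle-\frac12\int_0^\tau c_r^2\|\ebm_r(\xbm_r)\|^2\,\d r .
\end{equation}

\subsection{Change of measure: bounding an exponential moment}

For $\tau<\tau'$, the weight $\exp(S_{\tau'}-S_\tau)$ is a product of three factors. The first, $(\nu_\tau/\pi_\tau)(\xbm_\tau)$, changes the law at time $\tau$ to $\nu_\tau$. The second, $\exp(L_{\tau'}-L_\tau)$, changes the drift to that of PnP-DM, so that the law at time $\tau'$ becomes $\nu_{\tau'}$. The third, $(\pi_{\tau'}/\nu_{\tau'})(\xbm_{\tau'})$, has mean one under that law. Hence the weight has mean at most one.

\subsection{Quadratic variation: recovering the Fisher information}

For a small increment $D$ of $S$, the bound $\E\exp(D)\le1$ says to second order that $\frac12\E D^2\le-\E D$. Over a fine partition, the right-hand sides telescope. The sum of the squared increments tends to the quadratic variation of $S$, which is $\int c_\tau^2\|(\nabla\ell_\tau+\ebm_\tau)(\xbm_\tau)\|^2\,\d\tau$. No remainder has to be estimated in expectation, because
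\[
\psi(z):=\exp(z)-1-z
\]
is nonnegative and Fatou's lemma applies.

\subsection{Putting the pieces together}

Separating $\nabla\ell_\tau$ from $\ebm_\tau$ by Young's inequality gives the guarantee.

\begin{theorem}\label{thm:main}
Run PnP-DM for $K$ iterations with constant coupling strength $\rho>0$. Suppose that $\delta>0$ and $\eps<\infty$, and let $\kappa:=\max(2,\delta^2/\rho^2)$. Then
\begin{equation}\label{eq:main}
\frac1T\int_0^T\FI(\pi_\tau||\nu_\tau)\,\d\tau\le
\underbrace{\frac{4\KLzero}{K(t^\ast+1)\min(2\rho^2,\delta^2)}}_{\text{initialization}}
+\underbrace{\frac{\kappa^2}{\kappa-1}\cdot\frac{\eps}{(t^\ast+1)\delta^2}}_{\text{score error}} .
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. The first term of \eqref{eq:main} never exceeds the first term of \eqref{eq:published}. If $\delta^2\le2\rho^2$, then $\kappa^2/(\kappa-1)=4$ and the second terms agree, so \eqref{eq:published} follows. If $\delta^2>2\rho^2$, the coefficient exceeds $4$, and the next section shows that it must. For $\delta=0$ the bound \eqref{eq:published} is vacuous; the weighted bound that Wu et al.\ give for this case is recovered in Appendix~\ref{app:discussion}.

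\section{Examples}\label{sec:examples}

\subsection{A counterexample with closed-form marginals}

Fix $\rho,\delta,a>0$ and put $\bar a:=a+\rho^2$. Take $n=1$, a constant likelihood, the prior $\Ncal(0,a)$, and the schedules $s\equiv1$ and $\sigma(t)=\delta\sqrt t$, so that $v\equiv\delta$. A likelihood step then adds a Brownian motion scaled by $\rho$. We have $\pi_\tau=\Ncal(0,V)$, where $V$ rises from $a$ to $\bar a$ at rate $\rho^2$ in a likelihood step and falls back at rate $\delta^2$ in a prior step.

For a smooth function $m$ on $[a,\bar a]$ with $m(a)=m(\bar a)$, choose
\[
\nu_0^X=\Ncal(m(a),a),\qquad \sbm_t(x)=-\frac{x-m(V)}{V}-m'(V),\qquad V=a+\delta^2t .
\]
In a prior step, the non-stationary process solves $\d\widetilde x=\delta^2\sbm_t(\widetilde x)\,\d\tau+\delta\,\d w$. Since $\d V/\d\tau=-\delta^2$, the difference $\widetilde x-m(V)$ solves the stationary equation $\d x=-\delta^2(x/V)\,\d\tau+\delta\,\d w$. So $\nu_\tau$ is $\pi_\tau$ translated by $m(a)$ in every likelihood step and by $m(V)$ in every prior step. A translation by $m$ has Fisher information $m^2/V^2$. Therefore, for every $K$,
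\begin{equation}\label{eq:gauss}
\begin{gathered}
\frac{\delta^2}{K}\int_0^T\FI(\pi_\tau||\nu_\tau)\,\d\tau=\frac{\delta^2}{\rho^2}\,m(a)^2\Big(\frac1a-\frac1{\bar a}\Big)+\int_a^{\bar a}\frac{m^2}{V^2}\,\d V,\\
\eps=\int_a^{\bar a}\Big(\frac mV-m'\Big)^2\d V,\qquad\KLzero=\frac{m(a)^2}{2a}.
\end{gathered}
\end{equation}

Now let $a=\delta=1$ and $m\equiv1$, so that the model has learned $\Ncal(1,1)$ instead of $\Ncal(0,1)$. For $\rho\le1$, inequality \eqref{eq:published} multiplied by $t^\ast+1$ reads
\[
1\le\frac{2}{K\rho^2}+\frac{4\rho^2}{1+\rho^2}.
\]
At $\rho=0.3$ and $K=100$ the right-hand side is less than $0.56$, so \eqref{eq:published} fails. These are natural values: the linear experiments of \citep{wu2024} include the schedule $\sigma(t)=\sqrt t$, with $100$ iterations and final coupling strength $0.3$. The constant likelihood is not essential either. Appending an independent, observed coordinate with exact score and stationary initialization changes nothing in \eqref{eq:gauss}.

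\subsection{Optimality of the score error coefficient}

\begin{proposition}\label{prop:sharp}
Let $\rho,\delta>0$ and $C<\kappa^2/(\kappa-1)$. There is an instance with $\KLzero<\infty$ in which $\frac1T\int_0^T\FI(\pi_\tau||\nu_\tau)\,\d\tau$ is independent of $K$ and exceeds $C\eps/((t^\ast+1)\delta^2)$. In particular, whenever $\delta^2>2\rho^2$, there is an instance in which \eqref{eq:published} fails for all large $K$.
\end{proposition}

\begin{proof}
Let $\gamma:=1/\kappa\le1/2$ and $m(V):=V^\gamma-\beta V$, where $\beta:=(\bar a^\gamma-a^\gamma)/\rho^2$ ensures $m(a)=m(\bar a)$. As $a\downarrow0$, the integral $J:=\int_a^{\bar a}V^{2\gamma-2}\,\d V$ diverges, while $\beta$ and $\int_a^{\bar a}V^{\gamma-1}\,\d V$ stay bounded. Hence $\eps=(1-\gamma)^2J$, and
\[
\int_a^{\bar a}\frac{m^2}{V^2}\,\d V=J+O(1),\qquad
m(a)^2\Big(\frac1a-\frac1{\bar a}\Big)=(1+o(1))\,a^{2\gamma-1}=(1-2\gamma+o(1))J .
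\]
Whether $\kappa=2$ or $\kappa=\delta^2/\rho^2$, we have $(\delta^2/\rho^2)(1-2\gamma)=\kappa-2$. So the first line of \eqref{eq:gauss}, divided by $\eps$, tends to $(\kappa-1)/(1-\gamma)^2=\kappa^2/(\kappa-1)$, and any sufficiently small $a$ works. For the last claim, take $C=4$ and let $K\to\infty$.
\end{proof}

\section{Conclusion}

The stationarity guarantee for PnP-DM follows from one change of measure and Fatou's lemma. The $O(1/K)$ rate of Wu et al.\ stands as published. Their score error term stands exactly when $\delta^2\le2\rho^2$; otherwise its coefficient $4$ must be raised to $\kappa^2/(\kappa-1)$.

\paragraph{Limitations}
Like \citep{wu2024}, we treat a constant coupling strength, an exact likelihood step, and a prior step without time discretization. We claim optimality only for the coefficient of $\eps$.

\appendix

\section{Theory}

\subsection{The interpolating processes}\label{app:setup}

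We first recall the two processes that \eqref{eq:published} is about, as defined in \citep[Appendix~A.1]{wu2024}. In the elapsed time $\tau$, they solve
\begin{align}
\d\xbm_\tau&=\bbm_\tau(\xbm_\tau)\,\d\tau+c_\tau\,\d\wbm_\tau, & \xbm_0&\sim\pi^X,\label{eq:stat}\\
\d\widetilde\xbm_\tau&=(\bbm_\tau+c_\tau^2\ebm_\tau)(\widetilde\xbm_\tau)\,\d\tau+c_\tau\,\d\wbm_\tau, & \widetilde\xbm_0&\sim\nu_0^X,\label{eq:nonstat}
\end{align}
with the following coefficients in iteration $k=0,\dots,K-1$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Step & Time $t$ & $\bbm_\tau(\xbm)$ & $c_\tau$ & $\ebm_\tau$\\
\midrule
Likelihood & $\tau-k(t^\ast+1)\in(0,1)$ & $\rho^2\nabla\log\phi_t(\xbm)$ & $\rho$ & $\bm0$\\
Prior & $(k+1)(t^\ast+1)-\tau\in(0,t^\ast)$ & $v(t)^2\nabla\log p_t(\xbm)-\frac{\dot s(t)}{s(t)}\xbm$ & $v(t)$ & $\sbm_t-\nabla\log p_t$\\
\bottomrule
\end{tabular}
\end{center}
Here $\phi_t$ is the convolution of $\exp(-f(\cdot;\ybm))$ with $\Ncal(\bm0,\rho^2(1-t)\bm I)$. Both states are multiplied by $s(t^\ast)$ on entering a prior step. The form of $\bbm_\tau$ plays no role in the proof. The stationary process has law $\pi^X$ at the start of every iteration, so
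\begin{equation}\label{eq:energy}
\int_0^Tc_\tau^2\,\E_{\pi_\tau}\|\ebm_\tau\|^2\,\d\tau=K\eps<\infty .
\end{equation}

Two conventions are implicit in \citep{wu2024}, and we state them.

\begin{assumption}\label{ass}
(i) From every initial time and state, \eqref{eq:stat} and \eqref{eq:nonstat} have non-exploding solutions that are unique in law. (ii) In the interior of each step, $\pi_\tau$ and $\nu_\tau$ have positive densities of class $C^{1,2}$ in $(\tau,\xbm)$.
\end{assumption}

Part (i) says that the two Markov processes are well defined. Part (ii) is the regularity used to write the Fokker--Planck equations in \citep{wu2024}. For us it is only a convenience, and Appendix~\ref{app:discussion} removes it.

Besides It\^o's formula, we use two textbook facts \citep[Chapters IV and VIII]{revuzyor}.

\paragraph{Quadratic variation}
For a continuous semimartingale on a compact interval, the sum of squared increments over a partition converges in probability, as the mesh tends to zero, to the quadratic variation of its martingale part.

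\paragraph{Girsanov's theorem}
Let $Q_{\tau,\tau'}$ be the transition operator of \eqref{eq:nonstat}, and let $L$ be as in \eqref{eq:S}. For $\tau<\tau'$ and measurable $F,G\ge0$,
\begin{equation}\label{eq:girsanov}
\E\big[G(\xbm_\tau)\exp(L_{\tau'}-L_\tau)F(\xbm_{\tau'})\big]\le\int G\cdot Q_{\tau,\tau'}F\;\d\pi_\tau .
\end{equation}
This inequality needs no Novikov condition. Indeed, stop $L$ at the time $\theta_M$ when $\int_\tau^{\,\cdot}c_r^2\|\ebm_r(\xbm_r)\|^2\,\d r$ reaches $M$. The stopped weight is a probability density under which $\xbm$ solves the equation in \eqref{eq:nonstat} from $\tau$ until $\min(\theta_M,\tau')$. By (i), \eqref{eq:girsanov} then holds with the indicator of $\{\theta_M>\tau'\}$ inserted on the left. By \eqref{eq:energy}, these indicators increase to $1$ almost surely as $M\to\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We may assume that $\KLzero<\infty$. The main step is the following lemma.

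\begin{lemma}\label{lem:key}
$\displaystyle\int_0^Tc_\tau^2\,\E_{\pi_\tau}\|\nabla\ell_\tau+\ebm_\tau\|^2\,\d\tau\le2\KLzero+K\eps$.
\end{lemma}

\begin{proof}
All times below are $0$ or interior to a step. Recall that $S_\tau=\ell_\tau(\xbm_\tau)+L_\tau$. For $\tau<\tau'$, taking $G=\exp(-\ell_\tau)$ and $F=\exp(\ell_{\tau'})$ in \eqref{eq:girsanov} gives
\begin{equation}\label{eq:exp}
\E\exp(S_{\tau'}-S_\tau)\le\int Q_{\tau,\tau'}F\;\d\nu_\tau=\int\frac{\pi_{\tau'}}{\nu_{\tau'}}\,\d\nu_{\tau'}=1 .
\end{equation}
By \eqref{eq:energy}, the stochastic integral in $L$ has mean zero, so $\E S_\tau=\KL(\pi_\tau||\nu_\tau)+\E L_\tau\ge-K\eps/2$. Take times $0=\tau_0<\dots<\tau_N$, and put $D_i:=S_{\tau_i}-S_{\tau_{i-1}}$. With $\psi(z)=\exp(z)-1-z\ge0$, the linear terms telescope and \eqref{eq:exp} gives
\begin{equation}\label{eq:sum}
\E\sum_i\psi(D_i)=\sum_i\big(\E\exp(D_i)-1\big)+\E S_0-\E S_{\tau_N}\le\KLzero+\frac{K\eps}{2}.
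\end{equation}

Let $I$ be a union of compact intervals, one in the interior of each step. By It\^o's formula, $S$ is a continuous semimartingale on each of them, with martingale part $\int c_\tau\langle(\nabla\ell_\tau+\ebm_\tau)(\xbm_\tau),\d\wbm_\tau\rangle$. Let $\tau_1,\dots,\tau_N$ partition these intervals with mesh tending to zero. The largest increment within $I$ tends to zero by continuity, and $\psi(z)/z^2\to1/2$ as $z\to0$. Hence
\[
\sum_{i:\,[\tau_{i-1},\tau_i]\subset I}\psi(D_i)\;\longrightarrow\;\frac12\int_Ic_\tau^2\,\|(\nabla\ell_\tau+\ebm_\tau)(\xbm_\tau)\|^2\,\d\tau\qquad\text{in probability.}
\]
Since $\psi\ge0$, Fatou's lemma bounds the expectation of this limit by the right-hand side of \eqref{eq:sum}. Now let $I$ increase to the union of the open steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every step we have, pointwise,
\[
\delta^2\|\nabla\ell_\tau\|^2\le\kappa\,c_\tau^2\|\nabla\ell_\tau+\ebm_\tau\|^2+\frac{\kappa}{\kappa-1}\,c_\tau^2\|\ebm_\tau\|^2 .
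\]
In a likelihood step this holds because $\ebm_\tau=\bm0$ and $\delta^2\le\kappa\rho^2$. In a prior step it follows from $\delta\le c_\tau$ and Young's inequality. Integrating against $\pi_\tau$ and over $\tau$, Lemma~\ref{lem:key} and \eqref{eq:energy} yield
\[
\delta^2\int_0^T\FI(\pi_\tau||\nu_\tau)\,\d\tau\le2\kappa\,\KLzero+\frac{\kappa^2}{\kappa-1}\,K\eps .
\]
Divide by $\delta^2T$ and note that $2\kappa/\delta^2=4/\min(2\rho^2,\delta^2)$.
\end{proof}

\subsection{Discussion}\label{app:discussion}

Nothing in this subsection is used in the proof above.

\paragraph{The weighted bound}
Lemma~\ref{lem:key} does not require $\delta>0$. Combined with $\|\nabla\ell_\tau\|^2\le2\|\nabla\ell_\tau+\ebm_\tau\|^2+2\|\ebm_\tau\|^2$, it gives
\[
\frac1T\int_0^Tc_\tau^2\,\FI(\pi_\tau||\nu_\tau)\,\d\tau\le\frac{4\KLzero}{K(t^\ast+1)}+\frac{4\eps}{t^\ast+1}.
\]
This is Proposition~A.5 of \citep{wu2024}, where the equality sign should be read as $\le$.

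\paragraph{The gap in the published argument}
The last step of the proof in \citep{wu2024} replaces $\delta^2$ by $\min(\rho,\delta)^2$ in the denominator under the decrease of the KL divergence over a prior step. When $\rho<\delta$, this is valid only if that decrease is nonnegative. An inexact score can make it negative, as it does in Section~\ref{sec:examples}. Adding their estimates before dividing does give \eqref{eq:published} with $\min(\rho,\delta)^2$ in both denominators. That bound also follows from \eqref{eq:main}, since $\kappa^2/(\kappa-1)\le2\kappa$.

\paragraph{Smoothness of the densities}
The same idea works with no more regularity than the definition of $\FI$ requires.

\begin{proposition}
Lemma~\ref{lem:key} and Theorem~\ref{thm:main} remain true if Assumption~\ref{ass}(ii) is replaced by the condition that, for almost every $\tau$, the function $\ell_\tau$ is differentiable at $\pi_\tau$-almost every point.
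\end{proposition}

\begin{proof}
Apply \eqref{eq:girsanov} from time $0$, with $G=\exp(-\ell_0)$ and $F$ the indicator of a $\nu_{\tau'}$-null set. This shows that $\pi_{\tau'}\ll\nu_{\tau'}$. So $S$ is defined at all times, and \eqref{eq:exp} holds as before. It follows that $h(\tau):=\E S_\tau$ is finite and that
\[
0\le\E\psi(S_\tau-S_{\tau-\eta})\le h(\tau-\eta)-h(\tau)\qquad(0<\eta\le\tau).
\]
Thus $h$ is non-increasing, and $\int_0^T(-h')\,\d\tau\le\KLzero+K\eps/2$. It suffices to show, for almost every $\tau$, that $-h'(\tau)\ge\frac12\E\|\gbm\|^2$, where $\gbm:=c_\tau(\nabla\ell_\tau+\ebm_\tau)(\xbm_\tau)$.

Let $(\Fcal_\tau)$ be the filtration, $\xibm_\eta:=(\wbm_\tau-\wbm_{\tau-\eta})/\sqrt\eta$, and $\Hbm_r:=c_r\ebm_r(\xbm_r)$. For almost every $\tau$, as $\eta\downarrow0$,
\[
\frac{\xbm_\tau-\xbm_{\tau-\eta}}{\sqrt\eta}=c_\tau\xibm_\eta+o_P(1),\qquad
\frac{L_\tau-L_{\tau-\eta}}{\sqrt\eta}=\langle\Hbm_\tau,\xibm_\eta\rangle+o_P(1).
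\]
Indeed, the $\d r$-integrals are $O_P(\eta)$ by Lebesgue's differentiation theorem and Fubini's theorem. For the stochastic integrals, take $\tau$ to be an $L^2$ Lebesgue point of $r\mapsto(c_r,\Hbm_r)$. It\^o's isometry then lets us replace the integrands by $c_\tau$ and $\E[\Hbm_\tau|\Fcal_{\tau-\eta}]$. The latter tends to $\Hbm_\tau$ in $L^2$, because $\xbm_\tau$ is $\Fcal_{\tau-}$-measurable. For the same reason, $\gbm$ is a limit in probability of $\Fcal_{\tau-\eta}$-measurable vectors $\gbm_\eta$. Expanding $\ell_\tau$ to first order at $\xbm_\tau$ now gives
\[
\frac{S_\tau-S_{\tau-\eta}}{\sqrt\eta}=A_\eta+\langle\gbm_\eta,\xibm_\eta\rangle+o_P(1),\qquad
A_\eta:=\frac{(\ell_\tau-\ell_{\tau-\eta})(\xbm_{\tau-\eta})}{\sqrt\eta},
\]
where we set $A_\eta:=0$ on the event, of vanishing probability, that it is infinite. The vector $\xibm_\eta$ is standard Gaussian and independent of $(A_\eta,\gbm_\eta)$.

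Suppose that $h'(\tau)$ exists and is finite. Then the left-hand side is tight, because $\psi(z)\ge\min(z^2,1)/3$, and hence so is $A_\eta$. Along a subsequence, $(A_\eta,\gbm_\eta,\xibm_\eta)$ converges in law to some $(A,\gbm,\xibm)$, with $\xibm$ standard Gaussian and independent of $(A,\gbm)$. Since $\psi(\sqrt\eta\,z)/\eta\to z^2/2$ locally uniformly, Fatou's lemma gives
\[
-h'(\tau)\ge\tfrac12\E\big(A+\langle\gbm,\xibm\rangle\big)^2\ge\tfrac12\E\|\gbm\|^2 .\qedhere
\]
\end{proof}

\end{document}
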